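# A Short Proof of the Continuous Formulation of Hashing With Balanced and Uncorrelated Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning hash codes with balanced and uncorrelated bits is a discrete optimization problem. Wang, Li, and Shen showed that, when this problem is feasible and its objective is Lipschitz continuous, three penalty terms with explicit weights turn it into an equivalent continuous problem on a box. Their proof builds an error bound through a chain of nested sets and then invokes an exact penalty theorem. In this paper, we give a short proof that needs neither. Rounding one fractional entry lowers the penalized objective, and a parity argument excludes the infeasible binary codes. Under the same assumptions, we recover the equivalence with the original weights, for every positive penalty parameter at least as large as the Lipschitz constant. The original error bound follows as a consequence, and weights of lower order are shown to suffice.**

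***Index Terms*—Binary codes, continuous hashing, exact penalty, rounding.**

## I. Introduction

Hashing represents data points by short binary codes so that similar points can be retrieved quickly. The codes are usually learned by minimizing a loss over sign matrices [2], [3], and the bits are often required to be balanced and uncorrelated [2]. It is useful to know when such a problem can be replaced by a continuous one without changing its solutions.

Concave penalties for binary variables go back to Raghavachari [4]. Giannessi and Niccolucci [5], Kalantari and Rosen [6], and Lucidi and Rinaldi [7] extended them to nonlinear objectives. Shao *et al.* [8] and Liu *et al.* [9] studied the negative square penalty for Lipschitz objectives over binary and other constant modulus sets. For linear equality constraints on binary variables, Lasserre [10] used the fact that a violated integer constraint is violated by a definite amount.

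Wang, Li, and Shen [1] gave an explicit exact penalty for the binary, balance, and uncorrelation constraints together. Theirs is the closest earlier work, and we know of no other proof of their theorem with its explicit weights. They estimate three distances: from the box to the binary codes, from a binary code to the balanced codes, and from a balanced code to the feasible codes. Two further lemmas join these estimates into an error bound. An exact penalty theorem of Le Thi *et al.* [11] then gives the equivalence.

In this paper, we treat the balance and uncorrelation penalties as part of the objective and remove the fractional entries first. Only binary matrices are then left to compare, and no distance to a constraint set has to be estimated. Our contributions are as follows.

1) We prove the theorem of [1] with its original weights, for a feasible problem and a Lipschitz objective. The proof uses no outside result, no intermediate constraint set, and no error bound.
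2) The same proof shows that weights of lower order suffice, and it yields the error bound of [1] as a by-product.

We do not claim the individual ingredients as new. Lemma 1 below is an entry-by-entry form of the standard argument for the negative square penalty (see [8], [9]). Comparing an integrality gap with the range of the objective is also standard [10]. The inequality $1-|x|\le 1-x^2$ and the parity of the inner products both appear in [1]. The simplification comes from the order in which these facts are used.

Section II states the problem and proves the equivalence. Section III substitutes explicit weights, including those of [1]. Section IV concludes the paper.

*Notation:* The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\mathbf 1$ is the all-one vector. A function is *entrywise $K$-Lipschitz* if changing a single entry of its argument by $t\ge0$ in absolute value changes the function by at most $Kt$. Every $K$-Lipschitz function in the Frobenius norm has this property. Two minimization problems are *equivalent* if their optimal values and their sets of optimal solutions coincide.

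## II. Continuous Formulation by Rounding

### A. Hashing Problem and Its Penalties

For $n$ samples and code length $c$, let

$$
\begin{aligned}
\mathcal B_1&=[-1,1]^{c\times n},\qquad \mathcal B_2=\{-1,1\}^{c\times n},\\
\mathcal W&=\{B\in\mathcal B_2: B\mathbf 1=0,\ BB^{\mathrm T}=nI\}.
\end{aligned}
$$

Given a loss $\mathcal L:\mathcal B_1\to\mathbb R$, the hashing problem with balanced and uncorrelated bits is

$$
\min_{B\in\mathcal W}\ \mathcal L(B). \tag{1}
$$

The three penalties of [1] are

$$
\varphi_1(B)=\sum_{k,i}\bigl(1-B_{k,i}^2\bigr),\qquad
\varphi_2(B)=\|B\mathbf 1\|,\qquad
\varphi_3(B)=\|BB^{\mathrm T}\|-n\sqrt c,
$$

and the continuous problem is

$$
\min_{B\in\mathcal B_1}\ \mathcal L(B)+\eta_1\varphi_1(B)+\eta_2\varphi_2(B)+\eta_3\varphi_3(B). \tag{2}
$$

### B. Binary Constraints Alone

*Lemma 1:* Let $f$ be entrywise $K$-Lipschitz on $\mathcal B_1$, and let $\eta>K$. Then the problems

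$$
\min_{B\in\mathcal B_2}f(B)\qquad\text{and}\qquad\min_{B\in\mathcal B_1}f(B)+\eta\varphi_1(B)
$$

are equivalent.

*Proof:* Suppose that $B\in\mathcal B_1$ has an entry $x$ with $t=1-|x|>0$. Replace $x$ by a nearest element of $\{-1,1\}$. Then $f$ rises by at most $Kt$, while $\varphi_1$ falls by $1-x^2\ge t$. Hence $f+\eta\varphi_1$ falls by at least $(\eta-K)t>0$. Repeating this step shows that every nonbinary point is strictly worse than some point of the finite set $\mathcal B_2$. On that set, $\varphi_1=0$. ∎

Taking $f=\mathcal L$ gives the continuous formulation of hashing without the balance and uncorrelation constraints [1, eq. (5)].

*Remark 1:* When $\eta=K$, the same proof shows that the optimal values agree and that every discrete solution solves the continuous problem. The solution sets may differ, however, although this endpoint is included in the statement of [1, eq. (5)]. For $f(B)=|B_{1,1}|$ and $\eta=K=1$, a matrix with $B_{1,1}=0$ and all other entries binary attains the optimal value $1$. The endpoint causes no such problem in the main theorem of [1] (see Corollary 1).

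### C. Balance and Uncorrelation Constraints

Assume that $\mathcal W\neq\emptyset$, and put

$$
\Delta=\min_{\mathcal W}\mathcal L-\min_{\mathcal B_2}\mathcal L\ \ge 0,
\qquad
\delta=\sqrt{cn^2+8}-n\sqrt c .
$$

*Theorem 1:* Let $\mathcal W\ne\emptyset$, and let $\mathcal L$ be entrywise $L$-Lipschitz on $\mathcal B_1$. If

$$
\eta_1>L+\eta_2+2\sqrt c\,\eta_3,\qquad 2\eta_2>\Delta,\qquad \delta\eta_3>\Delta, \tag{3}
$$

then problems (1) and (2) are equivalent.

*Proof:* Let $f=\mathcal L+\eta_2\varphi_2+\eta_3\varphi_3$, and note that $\eta_2,\eta_3>0$.

*Step 1 (fractional points).* Change one entry of $B$ by $t$ in absolute value, staying in $\mathcal B_1$. The vector $B\mathbf 1$ moves by $t$. In $BB^{\mathrm T}$, one diagonal entry changes by at most $2t$, another $2(c-1)$ entries change by at most $t$, and the rest are unchanged. So $BB^{\mathrm T}$ moves by at most $\sqrt{2c+2}\,t\le2\sqrt c\,t$. Thus $f$ is entrywise $(L+\eta_2+2\sqrt c\,\eta_3)$-Lipschitz. By Lemma 1, problem (2) is equivalent to minimizing $f$ over $\mathcal B_2$.

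*Step 2 (binary points).* Let $B\in\mathcal B_2$ have rows $r_1,\dots,r_c$. Then

$$
\|BB^{\mathrm T}\|^2=cn^2+\sum_{k\ne l}\langle r_k,r_l\rangle^2 .
$$

Hence $\varphi_2$ and $\varphi_3$ are nonnegative on $\mathcal B_2$, and $f=\mathcal L$ on $\mathcal W$.

Since a balanced row exists, $n$ is even, so every row sum and every $\langle r_k,r_l\rangle$ is even. If $B\notin\mathcal W$, then either some row sum is nonzero, which gives $\varphi_2(B)\ge2$, or some $\langle r_k,r_l\rangle=\langle r_l,r_k\rangle$ with $k\neq l$ is nonzero, which gives $\varphi_3(B)\ge\delta$. In both cases, (3) yields

$$
f(B)>\mathcal L(B)+\Delta\ge\min_{\mathcal W}\mathcal L .
$$

Therefore, minimizing $f$ over $\mathcal B_2$ is equivalent to (1). ∎

The theorem applies to the two models considered in [1].

- For graph hashing, $\mathcal L(B)=\operatorname{tr}(B(D-M)B^{\mathrm T})$, where $M$ is symmetric and entrywise nonnegative and $D$ is the diagonal matrix of its row sums. The partial derivatives are $2\sum_jM_{i,j}(B_{k,i}-B_{k,j})$, so one may take $L=4\max_iD_{i,i}$.
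- For supervised hashing with $\nu>0$, minimizing $\|Y-W^{\mathrm T}B\|^2+\nu\|W\|^2$ over the classifier $W$ leaves $\mathcal L(B)=\nu\operatorname{tr}(Y(B^{\mathrm T}B+\nu I)^{-1}Y^{\mathrm T})$. This function is smooth and hence Lipschitz on $\mathcal B_1$.

*Remark 2:* Step 1 needs only $\eta_2,\eta_3\ge0$ and the first inequality in (3), and it does not need $\mathcal W\neq\emptyset$. So that inequality alone makes (2) equivalent to the binary problem with soft balance and uncorrelation penalties.

## III. Explicit Penalty Weights

It remains to substitute weights into (3). Throughout this section, we assume that

$$
\mathcal W\ne\emptyset,\qquad \mathcal L\text{ is $L$-Lipschitz on }\mathcal B_1\text{ in the Frobenius norm},\qquad \gamma\ge L,\quad\gamma>0. \tag{4}
$$

The conditions $\mathcal W\neq\emptyset$ and $\gamma>0$ are tacit in [1]. They only exclude an infeasible problem and the case $\gamma=L=0$, and the equivalence fails in both.

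Under (4), we have $n\ge2$ and

$$
\Delta\le2\gamma\sqrt{cn},\qquad \delta>\frac{2}{n\sqrt c}. \tag{5}
$$

The first bound holds because $\mathcal B_1$ has diameter $2\sqrt{cn}$. The second follows from $(N+2/N)^2<N^2+8$ for $N=n\sqrt c\ge2$.

### A. Original Weights

As in [1], let $\varsigma=(cn)^{3/2}$, let $\tau_1$ and $\tau_2$ be Lipschitz constants of $\varphi_2$ and $\varsigma\varphi_3$ on $\mathcal B_1$, and let

$$
\varphi=(1+\tau_2)\bigl[(1+\tau_1)\varphi_1+\varphi_2\bigr]+\varsigma\varphi_3 .
$$

*Corollary 1 (Wang, Li, and Shen [1, eq. (14)]):* Under (4), problem (1) is equivalent to

$$
\min_{B\in\mathcal B_1}\ \mathcal L(B)+\gamma\varphi(B).
$$

*Proof:* Here $\eta_1=\gamma(1+\tau_2)(1+\tau_1)$, $\eta_2=\gamma(1+\tau_2)$, and $\eta_3=\gamma\varsigma$. The zero matrix and the all-one matrix are at distance $\sqrt{cn}$. Between them, $\varphi_2$ changes by $n\sqrt c$ and $\varphi_3$ changes by $cn$. So $\tau_1\ge\sqrt n$ and $\tau_2\ge\varsigma\sqrt{cn}$. Using $n\ge2$ and (5), we get

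$$
\begin{aligned}
\eta_1-\eta_2&=\gamma(1+\tau_2)\tau_1\ge\gamma\sqrt n+n\sqrt c\,\eta_3>L+2\sqrt c\,\eta_3,\\
2\eta_2&>2\gamma\sqrt{cn}\ge\Delta,\\
\delta\eta_3&>2\gamma c\sqrt n\ge\Delta .
\end{aligned}
$$

Theorem 1 applies. ∎

*Remark 3:* The error bound on which the proof in [1] rests now follows at once. Let $d(B,\mathcal W)$ be the distance from $B$ to $\mathcal W$, and apply Corollary 1 to $\mathcal L=-d(\cdot,\mathcal W)$ with $L=\gamma=1$. The optimal value is $0$, so

$$
d(B,\mathcal W)\le\varphi(B)\qquad\text{for all }B\in\mathcal B_1 .
$$

This is [1, Lemma 5]. In particular, $\varphi$ vanishes on $\mathcal B_1$ exactly at the points of $\mathcal W$.

### B. Weights of Lower Order

*Corollary 2:* Under (4), problems (1) and (2) are equivalent for

$$
\eta_1=4\gamma(cn)^{3/2},\qquad \eta_2=2\gamma(cn)^{1/2},\qquad \eta_3=\gamma cn^{3/2}.
$$

*Proof:* The last two inequalities in (3) follow from (5). For the first, put $m=cn\ge2$. Then

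$$
L+\eta_2+2\sqrt c\,\eta_3\le\gamma\bigl(1+2m^{1/2}+2m^{3/2}\bigr)<4\gamma m^{3/2}.\qquad∎
$$

For comparison, the bounds on $\tau_1$ and $\tau_2$ above show that the three weights of [1] are at least $\gamma c^2n^{5/2}$, $\gamma c^2n^2$, and $\gamma(cn)^{3/2}$. We do not claim that the weights in Corollary 2 are optimal.

## IV. Conclusion

We gave a short proof that a feasible hashing problem with a Lipschitz objective and balanced, uncorrelated bits is equivalent to the continuous problem of [1]. Rounding one entry at a time excludes the fractional points, and parity excludes the infeasible binary points. The argument covers the original weights, allows weights of lower order, and delivers the error bound as a consequence of the equivalence.
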